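\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{thmtools,thm-restate}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\FM}{\mathsf{FiniteMean}}
\newcommand{\CI}{\mathsf{ColorInt}}
\newcommand{\RL}{\mathsf{RandLattice}}
\newcommand{\bx}{\boldsymbol{x}}
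\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bth}{\boldsymbol{\theta}}
\allowdisplaybreaks

\title{Dimension-Free Integration without Weights:\\
Optimal Exponents under Bounded Interaction Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low superposition dimension is a standard explanation for the success of
quasi-Monte Carlo (QMC) integration over $[0,1]^d$. However, the known bounds
that beat the Monte Carlo rate under this hypothesis either grow with $d$ or
make an additional summability assumption, such as decaying weights.

We show that neither is needed for Lipschitz integrands. Fix $s\ge2$, and let
$f$ be a sum of functions of at most $s$ variables, with $f$ bounded by $1$ and
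$1$-Lipschitz in the maximum norm. We give an adaptive randomized algorithm that
uses $n$ values of $f$ and has root mean squared error $O_s(n^{-1/2-1/s})$ for
every $d$, up to a power of $\log n$ when $s$ is even. This is the optimal rate
for Lipschitz functions of only $s$ variables. For H\"older smoothness $r$ in the
same norm, we prove that the optimal $d$-independent exponent is
$\frac12+\min\{\frac rs,\frac1{2\lfloor s/2\rfloor}\}$. We also show that a
randomized lattice rule has mean absolute error $O_s(n^{-1/2-1/(2s)})$ on the
Lipschitz class, and that it integrates any additional $L^2$ remainder at the
Monte Carlo rate. For even $s$, no nonadaptive linear rule has a better
$d$-independent rate.
\end{abstract}

\section{Introduction}

We consider the problem of approximating
\[
\mu(f):=\int_{[0,1]^d}f(\bx)\,d\bx
\]
from $n$ values of $f$, where $d$ may be much larger than $n$.

\emph{Monte Carlo (MC) methods} average $f$ over independent uniform points.
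Their root mean squared error (RMSE) is $\sigma(f)/\sqrt n$ in every dimension,
where $\sigma(f)^2$ is the variance of $f$. Smoothness improves this rate only
slightly when $d$ is large. Bakhvalov \cite{Bak59} showed that, for fixed $d$,
the best randomized algorithm for smoothness $r$ has error of order
\begin{equation}\label{eq:bakhvalov}
n^{-1/2-r/d}.
\end{equation}

\emph{Quasi-Monte Carlo (QMC) methods} average over evenly spread points, and
they often beat MC even when $d$ is in the hundreds. Caflisch, Morokoff and Owen
\cite{CMO97} attributed this to low \emph{superposition dimension}: most of the
variance of $f$ is carried by a function of the form
\begin{equation}\label{eq:order}
h(\bx)=\sum_{u\subseteq[d],\ |u|\le s}h_u(\bx^u),
\end{equation}
where $s$ is small and $\bx^u=(x_j)_{j\in u}$. We say that such a function has
\emph{order $s$}. The term ``effective dimension'' suggests that $s$ should then
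take over the role of $d$, for instance in \eqref{eq:bakhvalov}. This paper asks
whether it does.

\subsection{Superposition Dimension via Combinatorial Discrepancy}

Bansal and Jiang \cite{BJ25} use discrepancy minimization to partition $n^2$
random points into QMC sets of size $n$. Their error is governed by a
smoothed-out variation $\sigma_{\mathsf{SO}}$. A simpler analysis appears in
\cite{CJJ26}, and a method that needs only $(1+\varepsilon)n$ samples in
\cite{EJJ26}. Chen, Jiang and Kirk \cite[Theorem~3.3]{CJK25} adapted the
construction to low superposition dimension. They bound the mean squared error by
\begin{equation}\label{eq:cjk}
O_s(1)\cdot\inf_{f=g+h}\bigg(\frac{\log n}{n}\,\sigma(g)^2
+\frac{d^s(\log(dn))^{s+1}}{n^2}\,\sigma_{\mathsf{SO}}(h)^2\bigg),
\end{equation}
where $h$ ranges over functions of order $s$. Their theorem is our starting point.

Since $\sigma_{\mathsf{SO}}(h)\ge\sigma(h)$, the bound \eqref{eq:cjk} improves on
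MC only when $n$ exceeds $d^s$. This looks unavoidable, because \eqref{eq:order}
has about $d^s$ summands and all of them may be equally important.

\subsection{Dimension-Independent Error Bounds}

\noindent\textbf{Weighted Spaces.}
Following Sloan and Wo\'zniakowski \cite{SW98}, one usually removes $d$ from an
error bound by giving each group of variables a weight. Functions of order $s$
correspond to finite-order weights \cite{SWW04,DSWW06}. In that theory, rates
faster than $n^{-1/2}$ come with a polynomial factor in $d$ unless the weights
satisfy a summability condition.

\smallskip
\noindent\textbf{Universal Rules.}
Randomized lattice rules \cite{KKNU19} can be combined with a median so that the
weights need not be known \cite{GL22,GK24}. Ye, Zhu and Pan \cite{YZP26} prove
results of this kind for scrambled Sobol' sequences. These bounds are uniform in
$d$ under summability assumptions on the weights or on the ANOVA terms. There are
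also results for unweighted classes defined through the summability or sparsity
of Fourier coefficients \cite{God23,CXZ24}. We are not aware of a $d$-independent
polynomial improvement over MC that assumes only bounded order and a Lipschitz
condition.

\subsection{Our Contributions}

We determine the optimal $d$-independent exponent for each order $s\ge2$ and each
H\"older smoothness $r>0$.

Let $\F_s$ be the set of continuous functions of order $s$ on $[0,1]^d$. An
algorithm may evaluate $f$, but it has no access to the individual summands. Let
$\Lip(f)$ be the Lipschitz constant of $f$ in the maximum norm, in which the cube
has diameter $1$. For $r=\rho+\beta$, with $\rho\ge0$ an integer and
$0<\beta\le1$, and for $f\in C^\rho$, put
\[
\|f\|_{C^r}:=\sup_{\|\bv\|_\infty\le1}\max\bigg\{
\max_{0\le i\le\rho}\|\partial_{\bv}^if\|_\infty,\
\sup_{\bx\ne\by}\frac{|\partial_{\bv}^\rho f(\bx)-\partial_{\bv}^\rho f(\by)|}
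{\|\bx-\by\|_\infty^\beta}\bigg\},
\]
where $\partial_{\bv}$ is the derivative in direction $\bv$. Define
\[
\B_{s,r}:=\{f\in\F_s:\|f\|_{C^r}\le1\}.
\]
Thus $\B_{s,1}$ consists of the functions of order $s$ with $|f|\le1$ and
$\Lip(f)\le1$. These classes are invariant under permutations of the variables.
Constants in $O_{s,r}(\cdot)$ and $\Omega_{s,r}(\cdot)$ depend only on the
subscripts, and never on $d$ or $n$.

\begin{restatable}[Optimal exponent]{theorem}{ThmMain}\label{thm:main}
Let $s\ge2$, $r>0$, $n\ge2$, and set
\[
t:=\lfloor s/2\rfloor,\qquad
\alpha:=\frac12+\min\Big\{\frac rs,\frac1{2t}\Big\}.
\]
\begin{enumerate}
\item[(i)] For every $d$, there is an adaptive randomized algorithm that uses at
most $n$ function values and, for every $f\in\B_{s,r}$, returns an unbiased
estimate $\hat\mu$ of $\mu(f)$ with
\[
\big(\E[(\hat\mu-\mu(f))^2]\big)^{1/2}\le
O_{s,r}\big(n^{-\alpha}(\log n)^{7/2}\big).
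\]
The logarithmic factor can be dropped if $r<s/(2t)$. It can also be dropped if
$r>s/(2t)$ and $s\ge4$.
\item[(ii)] If $d\ge s$ and $\binom dt\ge2n$, then every randomized algorithm,
adaptive or not, that uses at most $n$ function values has
$\E|\hat\mu-\mu(f)|\ge\Omega_{s,r}(n^{-\alpha})$ for some $f\in\B_{s,r}$.
\end{enumerate}
\end{restatable}

For $r\le1$, the exponent is that of \eqref{eq:bakhvalov} with $d$ replaced by
$s$. So Lipschitz functions of order $s$ in any number of variables are, up to
logarithms, as easy to integrate as Lipschitz functions of $s$ variables. For
pairwise interactions the error is $n^{-1}$ up to logarithms. Smoothness beyond
$r=s/(2t)$ does not improve the exponent.

The algorithm behind Theorem~\ref{thm:main} is adaptive, and it needs $f$ to have
no interactions of order above $s$. Our second result concerns an ordinary
equal-weight rule and, like \eqref{eq:cjk}, allows a remainder. For a finite
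multiset $A$, write $\err(A,f):=|A|^{-1}\sum_{\bx\in A}f(\bx)-\mu(f)$.

\begin{restatable}[QMC without weights]{theorem}{ThmLattice}\label{thm:lattice}
Let $n$ be prime and let $A$ be the $n$-point randomized lattice of
Algorithm~\ref{alg:lattice}. For every $d$, every $s\ge2$ and every
$f\in L^2([0,1]^d)$,
\[
\E|\err(A,f)|\le O_s(1)\cdot\inf_{f=g+h,\ h\in\F_s}
\bigg(\frac{\sigma(g)}{n^{1/2}}+\frac{\Lip(h)}{n^{1/2+1/(2s)}}\bigg).
\]
The same bound holds for the RMSE of the median of three independent copies of
the rule.
\end{restatable}

The rule depends on neither $s$ nor the decomposition. It gains $1/(2s)$ over MC
in the exponent, which is half of the gain in Theorem~\ref{thm:main}. Our third
result shows that, for even $s$, no QMC construction gains more. A \emph{linear
rule} is an estimator $Q(f)=\sum_{i=1}^nw_if(\bx_i)$ whose nodes and real weights
may be random but do not depend on $f$.

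\begin{restatable}[Limit of linear rules]{theorem}{ThmLinear}\label{thm:linear}
Let $s\ge2$, $r>0$, $t=\lfloor s/2\rfloor$ and $\binom dt\ge2n$. For every linear
rule $Q$ with $n$ nodes there is $f\in\B_{s,r}$ with
\[
\E|Q(f)-\mu(f)|\ge\Omega_{s,r}\big(n^{-1/2-1/(4t)}\big).
\]
\end{restatable}

Table~\ref{tab:rates} collects these results, together with three elementary
lower bounds from Proposition~\ref{prop:easy}. The latter show that $d$ cannot be
removed from \eqref{eq:cjk} by a better analysis or by another way of selecting
from the samples.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|c|}
\hline
Methods & Error criterion & Optimal exponent\\
\hline
Deterministic algorithms & worst case & $0$\\
Averages over $n$ of $n^2$ random samples & mean absolute & $1/2$\\
Linear rules & RMSE & $1/2$\\
Linear rules, or equal-weight rules & mean absolute & $1/2+1/(2s)$\\
All randomized algorithms & mean absolute or RMSE & $1/2+1/s$\\
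\hline
\end{tabular}
\caption{Optimal $d$-independent exponents on the Lipschitz class $\B_{s,1}$ for
even $s$. In the second row, the selection does not depend on the integrand.}
\label{tab:rates}
\end{table}

\medskip
\noindent\textbf{Roadmap.}
Section~\ref{sec:algorithm} builds the algorithm of Theorem~\ref{thm:main}.
Section~\ref{sec:lattice} treats the lattice rule and Section~\ref{sec:lower} the
lower bounds. Section~\ref{sec:discussion} lists limitations and open questions.
Complete proofs are in Appendices~\ref{app:upper}, \ref{app:lattice}
and~\ref{app:lower}.

\section{The Construction for Functions of Bounded Order}\label{sec:algorithm}

We first rewrite $\mu(f)$ as an $s$-dimensional integral whose integrand is an
average over colorings of the $d$ coordinates. We then estimate such averages
faster than MC, and combine the two steps in a multilevel scheme.

\subsection{Notation}

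Throughout, $s\ge2$, $t=\lfloor s/2\rfloor$, $[d]=\{1,\dots,d\}$, and logarithms
are to base $2$. A function on any product set $\Omega^m$ has order $s$ if it is
a sum of functions of at most $s$ coordinates. For $\bz,\bz'\in\Omega^m$ and
$B\subseteq[m]$, the vector $\bz[B\leftarrow\bz']$ agrees with $\bz'$ on $B$ and
with $\bz$ elsewhere. The set of nonzero coordinates of $\bk$ is $\supp\,\bk$.

\smallskip
\noindent\textbf{Finite Alphabets.}
We identify $[q]$ with the cyclic group $\Z_q$. For $F:\Z_q^m\to\R$, the mean
$\mu(F)$ and the norm $\|F\|_2$ refer to the uniform measure. We expand $F$ in the
characters $\chi_{\bk}(\bz)=\exp(2\pi i\langle\bk,\bz\rangle/q)$. If $F$ has order
$s$, then $\widehat F(\bk)=0$ whenever $|\supp\,\bk|>s$.

\smallskip
\noindent\textbf{The Cube.}
We write $e_{\bk}(\bx)=\exp(2\pi i\langle\bk,\bx\rangle)$ for $\bk\in\Z^d$. In both
settings, $E_j$ denotes averaging over coordinate $j$. The ANOVA terms of $f$ are
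$f_u=\prod_{j\in u}(I-E_j)\prod_{j\notin u}E_j\,f$. For $f\in\F_s$ they are
continuous, and they vanish when $|u|>s$.

\subsection{Reduction to $s$ Variables}

For $q\le s$, a coloring $\bc\in[q]^d$ and $\bth\in[0,1]^s$, define
\[
\phi_{\bc}(\bth):=f(\theta_{c_1},\dots,\theta_{c_d}).
\]
Coordinates of the same color receive the same value. The substitution is linear
and does not increase the maximum norm, so
$\|\phi_{\bc}\|_{C^r}\le\|f\|_{C^r}$. Tying coordinates together creates a bias,
but the bias is a polynomial in $1/q$. Extrapolation therefore removes it exactly,
as in the jackknife \cite{Que56}.

\begin{lemma}[Coloring identity]\label{lem:color}
For every $f\in\F_s$,
\[
\mu(f)=\sum_{q=1}^sa_q\,\E_{\bc\in[q]^d}\int_{[0,1]^s}\phi_{\bc}(\bth)\,d\bth,
\qquad a_q:=\frac{(-1)^{s-q}q^s}{q!\,(s-q)!}.
\]
\end{lemma}

For fixed $\bth$, the map $\bc\mapsto\phi_{\bc}(\bth)$ is a bounded function of
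order $s$ on an alphabet of size at most $s$. We next estimate the mean of such a
function.

\subsection{$\FM$ Algorithm}

The estimator rests on two lemmas. The first is a familiar consequence of Markov's
inequality for polynomials. It says that a bounded function of low order is
sensitive to only a few coordinates.

\begin{lemma}[Sensitivity]\label{lem:sens}
Let $G:\Omega^m\to[-1,1]$ have order $s$. For all $\bz,\bz'\in\Omega^m$ and all
disjoint sets $B_1,\dots,B_l\subseteq[m]$,
\[
\sum_{i=1}^l\big|G(\bz[B_i\leftarrow\bz'])-G(\bz)\big|\le4s^2.
\]
\end{lemma}

The second lemma computes the mean of a function of order $s$ in $m$ variables
from $O_{q,s}(m^t)$ values, although the function has about $m^s$ parameters. For
$q=2$, orthogonal arrays built from BCH codes do this with equal weights
\cite{ABI86}. We allow signed weights, as Dillon \cite{Dil25} does for spherical
designs. Let $P_j$ be the operator that averages over adding one common element of
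$\Z_q$ to the first $j$ coordinates, with $P_0=I$.

\begin{lemma}[Exact means]\label{lem:exact}
Let $G:\Z_q^m\to\R$ have order $s$, and put $X:=\sum_{j=1}^mP_{j-1}(I-E_j)$. Then
\[
\mu(G)=\bigg(P_m\prod_{i=1}^t\Big(I-\frac Xi\Big)G\bigg)(\zero).
\]
The right-hand side is a fixed linear combination of at most $q(1+q^2m)^t$ values
of $G$.
\end{lemma}

Algorithm~\ref{alg:finite} first removes $d$ by hashing the coordinates into
buckets. It then finds $O_s(D)$ influential buckets by a tree search in the style
of Goldreich and Levin \cite{GL89}. It integrates over these exactly and applies MC
to the rest. The same division of work is used for trace estimation in
\cite{MMMW21}. That bounded low-degree functions are close to functions of few
variables is a known phenomenon; see \cite{DFKO07}.

\begin{algorithm}[H]
\caption{$\FM(F,D)$ for $F:\Z_q^d\to[-1,1]$ and an integer $D\ge2$}
\label{alg:finite}
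\begin{algorithmic}[1]
\State $M\gets$ the least power of two that is at least $D^{t+1}$
\State $R\gets\lceil C_s\log M\rceil$ \Comment{$C_s$ is a sufficiently large constant}
\State Draw $b:[d]\to[M]$ and $\by\in\Z_q^d$ uniformly
\State Define $G(\bz):=F\big((y_j+z_{b(j)})_{j\in[d]}\big)$ for $\bz\in\Z_q^M$
\State Draw $R$ independent uniform pairs $(\bz_i,\bz_i')\in\Z_q^M\times\Z_q^M$
\State Define $\omega(B):=\frac1R\sum_{i=1}^R|G(\bz_i[B\leftarrow\bz_i'])-G(\bz_i)|$
\Comment{computed when needed}
\State $\mathcal P\gets\{[M]\}$
\While{some $B\in\mathcal P$ has $|B|>1$ and $\omega(B)>1/D$}
\State Replace $B$ in $\mathcal P$ by its left and right halves
\EndWhile
\State $J\gets$ the union of the blocks $B\in\mathcal P$ with $\omega(B)>1/D$
\Comment{these are singletons}
\State Draw $\bw\in\Z_q^M$ uniformly and define $G_0(\bz):=G(\bw[J\leftarrow\bz])$
\State Compute $\mu(G_0)$ by Lemma~\ref{lem:exact}, applied to the variables in $J$
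\State \Return $\mu(G_0)$ plus the average of $G-G_0$ over $D^t$ fresh independent
uniform points
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:finite}
Let $q\le s$ and let $F:\Z_q^d\to[-1,1]$ have order $s$. Then $\FM(F,D)$ always
uses $O_s(D^t+D\log^2D)$ values of $F$. Its output has mean $\mu(F)$ and variance
$O_s(D^{-t-1})$.
\end{proposition}

\subsection{$\CI$ Algorithm}

We integrate over $\bth$ with a multilevel scheme \cite{Hei01}. Let
$\mathcal D_\ell$ be the partition of $[0,1]^s$ into dyadic cubes of side
$2^{-\ell}$. Let $\Pi_\ell$ be piecewise tensor-product Lagrange interpolation of
degree $\rho$ on these cubes, using rescaled copies of one fixed grid, and set
$\Pi_{-1}=0$. Fix a finest level $L\ge1$. For $K\in\mathcal D_\ell$, define
\[
\lambda_K(\phi):=
\begin{cases}
\text{the average of }(\Pi_\ell-\Pi_{\ell-1})\phi\text{ over }K,&\ell<L,\\
(\phi-\Pi_{L-1}\phi)(\bU_K),&\ell=L,
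\end{cases}
\]
where $\bU_K$ is uniform in $K$. Each $\lambda_K(\phi)$ is a linear combination of
$O_{s,r}(1)$ values of $\phi$. The operators $\Pi_\ell$ are uniformly bounded in the
supremum norm and reproduce polynomials of degree $\rho$. By Taylor's theorem,
there is therefore a constant $C_0=C_0(s,r)$ such that
\begin{equation}\label{eq:local}
|\lambda_K(\phi)|\le C_02^{-r\ell}\|\phi\|_{C^r}\qquad(K\in\mathcal D_\ell).
\end{equation}

\begin{algorithm}[H]
\caption{$\CI(f;L,D_0,\dots,D_L)$}\label{alg:color}
\begin{algorithmic}[1]
\For{each $q\in[s]$, $0\le\ell\le L$ and $K\in\mathcal D_\ell$, with independent randomness}
\State If $\ell=L$, draw $\bU_K$ uniformly from $K$
\State Define $F_{q,K}(\bc):=C_0^{-1}2^{r\ell}\lambda_K(\phi_{\bc})$ for $\bc\in[q]^d$
\State $Z_{q,K}\gets C_02^{-r\ell}\cdot\FM(F_{q,K},D_\ell)$
\EndFor
\State \Return $\hat\mu=\sum_{q=1}^sa_q\sum_{\ell=0}^L2^{-s\ell}\sum_{K\in\mathcal D_\ell}Z_{q,K}$
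\end{algorithmic}
\end{algorithm}

The search for influential coordinates is repeated for each cube. This lets the
algorithm handle integrands in which the values of some variables decide which
other variables matter. With the parameters chosen in Appendix~\ref{app:upper},
$\CI$ gives part (i) of our main theorem. Part (ii) is discussed in
Section~\ref{sec:lower}.

\ThmMain*

\begin{remark}
The exponent can be read off from a single level. Ignore logarithms, and spend $n$
evaluations on level $\ell$, that is, $m=n2^{-s\ell}$ on each cube. By
Proposition~\ref{prop:finite}, this level contributes a variance of about
\[
2^{-(s+2r)\ell}\,m^{-1-1/t}=2^{(s/t-2r)\ell}\,n^{-1-1/t}.
\]
Fine levels dominate if $r<s/(2t)$, which gives the $s$-dimensional rate. Coarse
levels dominate if $r>s/(2t)$, and then the number of variables is the bottleneck.
\end{remark}

\section{The QMC Construction for Low Effective Dimension}\label{sec:lattice}

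We now allow $f$ to be only close to a function of order $s$. The point set is
assembled from standard parts: a random generating vector \cite{GL22,GK24}, a
random shift with jittering \cite{WG20}, and the tent map \cite{Hic02}. The tent
map is $\tau(x)=2\,\mathrm{dist}(x,\Z)$, applied to each coordinate. It preserves
the uniform distribution on $[0,1]$.

\begin{algorithm}[H]
\caption{$\RL(n,d)$ for a prime $n$}\label{alg:lattice}
\begin{algorithmic}[1]
\State Draw $\bz,\by\in\{0,\dots,n-1\}^d$ independently and uniformly
\State Draw $\bU_0,\dots,\bU_{n-1}\in[0,1)^d$ independently and uniformly
\State \Return $A=\big\{\tau\big((i\bz+\by+\bU_i)/n\big):0\le i<n\big\}$
\end{algorithmic}
\end{algorithm}

The points are uniform and pairwise independent, so the variance of this rule
equals that of MC for every integrand. The gain lies in the typical error. When a
few Fourier coefficients carry most of the variance, the lattice usually integrates
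all of the corresponding frequencies correctly. The following lemma shows that
Lipschitz functions of order $s$ always have this kind of sparsity.

\begin{lemma}[Fourier summability]\label{lem:fourier}
Let $s\ge2$ and $p=2s/(s+1)$. If $h:\R^d\to\R$ is $\Z^d$-periodic, Lipschitz and of
order $s$, then
\[
\Big(\sum_{\bk\ne\zero}|\widehat h(\bk)|^p\Big)^{1/p}\le O_s(\Lip(h)).
\]
\end{lemma}

The proof combines the Bohnenblust--Hille inequality \cite{BH31}, which controls the
sum over groups of variables, with Paley's inequality, which controls the sum over
frequencies within a group. Both lead to the same exponent $p$. The use of the
Bohnenblust--Hille inequality as a source of sparsity for algorithms is due to
Eskenazis and Ivanisvili \cite{EI22}, in learning theory. Versions for bounded
interaction order appear in \cite{DGM26,SV26}, with constants that depend on the
alphabet size or on the degree in each variable.

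\ThmLattice*

For smooth $f$, the condition $\Lip(f)\le1$ bounds the sum $\sum_j|\partial_jf|$. One
might suspect that this sum acts as a hidden weight assumption. In fact, a
polynomial gain persists when each partial derivative is bounded separately.

\begin{corollary}\label{cor:separate}
Let $f\in\F_s$ satisfy $|f|\le1$ and be $1$-Lipschitz in each variable separately.
Then, for prime $n$ and every $d$, the set $A$ of Algorithm~\ref{alg:lattice}
satisfies $\E|\err(A,f)|\le O_s(n^{-1/2-1/(6s)})$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:lattice} and \eqref{eq:cjk} apply to different regimes. For fixed
$d$ and $\sigma_{\mathsf{SO}}(h)<\infty$, the contribution of $h$ to \eqref{eq:cjk}
decays faster in $n$. That method also needs only random samples.
Theorem~\ref{thm:lattice} remains informative when $d^s$ is far larger than $n$.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

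Fix nodes $\bx_1,\dots,\bx_n$ and real weights $w_1,\dots,w_n$, and let
\[
\varepsilon(\bk):=\sum_{i=1}^nw_ie_{\bk}(\bx_i)-\mu(e_{\bk})
\]
be the error at frequency $\bk$. Write $\ind_T\in\{0,1\}^d$ for the indicator vector
of $T\subseteq[d]$.

\subsection{General Algorithms}

We start from the rank argument that underlies Rao's bound for orthogonal arrays
\cite{Rao47}.

\begin{lemma}\label{lem:rank}
For every family $\mathcal G$ of subsets of $[d]$,
\[
\sum_{T,T'\in\mathcal G}|\varepsilon(\ind_T-\ind_{T'})|^2\ge|\mathcal G|-n.
\]
\end{lemma}

To prove Theorem~\ref{thm:main}(ii), we take $d\approx n^{1/t}$ and put Gaussian
coefficients on the frequencies $\ind_T-\ind_{T'}$ with $|T|=|T'|=t$. By the lemma, no
algorithm integrates this random function much better than MC. Its supremum exceeds
its standard deviation by a factor of only $O_s(\sqrt d)$, and
$\sqrt d\approx n^{1/(2t)}$.

\subsection{Linear Rules}

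A linear rule cannot search for the influential variables. We exploit this by hiding
the integrand on about $\sqrt d$ of the $d\approx n^{1/t}$ coordinates. For
$V\subseteq[d]$, let
\[
\mathcal K(V):=\{\bk\in\{-1,0,1\}^d:\ \supp\,\bk\subseteq V,\ |\supp\,\bk|\le2t\}.
\]

\begin{lemma}[Rank bound under random restriction]\label{lem:restrict}
There is $c_t>0$ with the following property. Let $\binom dt\ge2n$, and let $V$
contain each $j\in[d]$ independently with probability $d^{-1/2}$. Then, for any $n$
nodes and real weights,
\[
\Pr\Big[\sum_{\bk\in\mathcal K(V)}|\varepsilon(\bk)|^2\ge c_t\Big]\ge c_t.
\]
\end{lemma}

Lemma~\ref{lem:rank} readily bounds the expectation of this sum from below. That is
not enough, since a rule may concentrate its error on rare events, as a random
lattice does. We truncate the errors until the second moment method applies, in the
spirit of moment bounds for nonnegative $U$-statistics \cite{GLZ00}. We then show that
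either a constant amount of error survives the truncation, or there is a large family
$\mathcal G$ that contradicts Lemma~\ref{lem:rank}.

\ThmLinear*

The remaining rows of Table~\ref{tab:rates} follow from simpler arguments.

\begin{proposition}\label{prop:easy}
Let $s\ge2$ and $r>0$.
\begin{enumerate}
\item[(a)] If $d>2^n$, every deterministic algorithm that uses $n$ values has error
$\Omega_r(1)$ on some $f\in\B_{s,r}$.
\item[(b)] If $d\ge2n$, every linear rule with $n$ nodes has RMSE $\Omega_r(n^{-1/2})$
on some $f\in\B_{s,r}$.
\item[(c)] Let $A$ be an $n$-element subset of $N_0$ independent uniform points,
selected in any way that does not depend on $f$. If $d\ge Cn\log(2N_0)$ for a
sufficiently large absolute constant $C$, then $\E|\err(A,f)|\ge\Omega(n^{-1/2})$ for
one of the functions $f(\bx)=x_j$.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{sec:discussion}

For Lipschitz integrands of bounded order, the order plays the role of the dimension:
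it determines the optimal randomized exponent, however many variables there are. An
untuned lattice rule obtains half of the possible gain over MC, and for even order
this is all that a linear rule can obtain uniformly in $d$. The gain does not show in
the variance of the rule, so an analysis based on variance alone cannot detect it.

For $s=2$, general algorithms beat linear rules by a factor of $n^{1/4}$, up to
logarithms. Heinrich \cite{Hei24} obtained polynomial gaps between adaptive and
nonadaptive mean computation in mixed-norm spaces. Our lower bound covers linear rules
only. We do not know whether a nonadaptive nonlinear method attains the exponent of
Theorem~\ref{thm:main}.

Several other questions remain open. We do not know whether the logarithmic factors in
Theorem~\ref{thm:main} are needed. For odd $s$, the best exponent of linear rules on
$\B_{s,1}$ is located only between $\frac12+\frac1{2s}$ and $\frac12+\frac1{2s-2}$. We
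do not claim that Corollary~\ref{cor:separate} is sharp.

Finally, our constants grow quickly with $s$, and we have not tested the algorithms
numerically. The signed formula of Lemma~\ref{lem:exact} can amplify interactions of
order above $s$, so Theorem~\ref{thm:main} gives no guarantee when they are present. An
algorithm with the exponent of Theorem~\ref{thm:main} and the remainder term of
Theorem~\ref{thm:lattice} would be valuable.

\begin{thebibliography}{MMMW21}\small

\bibitem[ABI86]{ABI86} N.~Alon, L.~Babai and A.~Itai. A fast and simple randomized
parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7, 1986.

\bibitem[Bak59]{Bak59} N.~S. Bakhvalov. On the approximate calculation of multiple
integrals, 1959. English translation in \emph{J. Complexity} 31, 2015.

\bibitem[BH31]{BH31} H.~F. Bohnenblust and E.~Hille. On the absolute convergence of
Dirichlet series. \emph{Ann. of Math.} 32, 1931.

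\bibitem[BJ25]{BJ25} N.~Bansal and H.~Jiang. Quasi-Monte Carlo beyond Hardy--Krause.
\emph{SODA}, 2025. arXiv:2408.06475.

\bibitem[CJJ26]{CJJ26} J.~Chen, A.~V. Jha and H.~Jiang. A simpler analysis of the
Bansal--Jiang quasi Monte-Carlo algorithm via Haar wavelets. arXiv:2608.27986, 2026.

\bibitem[CJK25]{CJK25} J.~Chen, H.~Jiang and N.~Kirk. High-dimensional quasi-Monte Carlo
via combinatorial discrepancy. arXiv:2508.18426, 2025.

\bibitem[CMO97]{CMO97} R.~E. Caflisch, W.~Morokoff and A.~B. Owen. Valuation of mortgage
backed securities using Brownian bridges to reduce effective dimension.
\emph{J. Comput. Finance} 1, 1997.

\bibitem[CXZ24]{CXZ24} L.~Chen, M.~Xu and H.~Zhang. A random integration algorithm for
high-dimensional function spaces. arXiv:2406.16627, 2024.

\bibitem[DFKO07]{DFKO07} I.~Dinur, E.~Friedgut, G.~Kindler and R.~O'Donnell. On the Fourier
tails of bounded functions over the discrete cube. \emph{Israel J. Math.} 160, 2007.

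\bibitem[DGM+26]{DGM26} A.~Defant, D.~Galicer, M.~Mansilla, M.~Masty{\l}o and S.~Muro.
Support-sensitive Bohnenblust--Hille inequalities and local invariants on Hamming schemes.
arXiv:2607.05594, 2026.

\bibitem[Dil25]{Dil25} T.~Dillon. Fixed-strength spherical designs. Preprint, 2025.

\bibitem[DSWW06]{DSWW06} J.~Dick, I.~H. Sloan, X.~Wang and H.~Wo\'zniakowski. Good lattice
rules in weighted Korobov spaces with general weights. \emph{Numer. Math.} 103, 2006.

\bibitem[EI22]{EI22} A.~Eskenazis and P.~Ivanisvili. Learning low-degree functions from a
logarithmic number of random queries. \emph{STOC}, 2022.

\bibitem[EJJ26]{EJJ26} E.~Ezeunala, A.~V. Jha and H.~Jiang. Quasi-Monte Carlo beyond
Hardy--Krause II: $(1+\varepsilon)n$ samples suffice. arXiv:2609.10921, 2026.

\bibitem[GK24]{GK24} T.~Goda and D.~Krieg. A simple universal algorithm for
high-dimensional integration. arXiv:2411.19164, 2024.

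\bibitem[GL89]{GL89} O.~Goldreich and L.~A. Levin. A hard-core predicate for all one-way
functions. \emph{STOC}, 1989.

\bibitem[GL22]{GL22} T.~Goda and P.~L'Ecuyer. Construction-free median quasi-Monte Carlo
rules for function spaces with unspecified smoothness and general weights.
\emph{SIAM J. Sci. Comput.} 44, 2022.

\bibitem[GLZ00]{GLZ00} E.~Gin\'e, R.~Lata{\l}a and J.~Zinn. Exponential and moment
inequalities for $U$-statistics. In \emph{High Dimensional Probability II}, 2000.

\bibitem[God23]{God23} T.~Goda. Polynomial tractability for integration in an unweighted
function space with absolutely convergent Fourier series.
\emph{Proc. Amer. Math. Soc.} 151, 2023.

\bibitem[Hei01]{Hei01} S.~Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale
Scientific Computing}, Springer, 2001.

\bibitem[Hei24]{Hei24} S.~Heinrich. Randomized complexity of mean computation and the
adaption problem. \emph{J. Complexity}, 2024.

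\bibitem[Hic02]{Hic02} F.~J. Hickernell. Obtaining $O(N^{-2+\epsilon})$ convergence for
lattice quadrature rules. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2000},
Springer, 2002.

\bibitem[Kah85]{Kah85} J.-P. Kahane. \emph{Some Random Series of Functions}, 2nd edition.
Cambridge University Press, 1985.

\bibitem[KKNU19]{KKNU19} P.~Kritzer, F.~Y. Kuo, D.~Nuyens and M.~Ullrich. Lattice rules with
random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the
dimension. \emph{J. Approx. Theory} 240, 2019.

\bibitem[MMMW21]{MMMW21} R.~A. Meyer, C.~Musco, C.~Musco and D.~P. Woodruff. Hutch++:
optimal stochastic trace estimation. \emph{SOSA}, 2021.

\bibitem[OD14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge
University Press, 2014.

\bibitem[Que56]{Que56} M.~H. Quenouille. Notes on bias in estimation. \emph{Biometrika} 43,
1956.

\bibitem[Rao47]{Rao47} C.~R. Rao. Factorial experiments derivable from combinatorial
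arrangements of arrays. \emph{Suppl. J. Roy. Statist. Soc.} 9, 1947.

\bibitem[SV26]{SV26} J.~Slote and A.~Volberg. Polynomial Bohnenblust--Hille bounds for
product of cyclic groups. arXiv:2609.07758, 2026.

\bibitem[SW98]{SW98} I.~H. Sloan and H.~Wo\'zniakowski. When are quasi-Monte Carlo
algorithms efficient for high dimensional integrals? \emph{J. Complexity} 14, 1998.

\bibitem[SWW04]{SWW04} I.~H. Sloan, X.~Wang and H.~Wo\'zniakowski. Finite-order weights
imply tractability of multivariate integration. \emph{J. Complexity} 20, 2004.

\bibitem[TWW88]{TWW88} J.~F. Traub, G.~W. Wasilkowski and H.~Wo\'zniakowski.
\emph{Information-Based Complexity}. Academic Press, 1988.

\bibitem[WG20]{WG20} M.~Wnuk and M.~Gnewuch. Note on pairwise negative dependence of
randomly shifted and jittered rank-1 lattices. \emph{Oper. Res. Lett.} 48, 2020.

\bibitem[YZP26]{YZP26} Z.~Ye, C.~Zhu and Z.~Pan. Robust high-dimensional integration using
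medians of coarsely scrambled Sobol' sequences. arXiv:2609.05979, 2026.

\bibitem[Zyg59]{Zyg59} A.~Zygmund. \emph{Trigonometric Series}, 2nd edition. Cambridge
University Press, 1959.

\end{thebibliography}

\appendix
\section{Appendix}

We use the Paley--Zygmund inequality several times: if $Z\ge0$ has a finite nonzero
second moment and $0<a<1$, then $\Pr[Z\ge a\,\E Z]\ge(1-a)^2(\E Z)^2/\E Z^2$.

\subsection{Proofs of results in Section~\ref{sec:algorithm}}\label{app:upper}

\subsubsection{Colorings, Sensitivity, and Exact Means}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
By linearity, we may assume that $f$ depends only on the coordinates in a set $u$ with
$1\le|u|\le s$. This includes constant functions. A coloring $\bc$ partitions $u$ into
color classes, and $\int\phi_{\bc}$ depends only on this partition. For the partition
into singletons, the integral equals $\mu(f)$.

For uniform $\bc\in[q]^d$, a given partition with $l$ classes has probability
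\[
\frac{q(q-1)\cdots(q-l+1)}{q^{|u|}}
=\Big(\frac1q\Big)^{|u|-l}\prod_{i=1}^{l-1}\Big(1-\frac iq\Big).
\]
This also holds for $q<l$, when both sides vanish. The right-hand side is a polynomial
in $1/q$ of degree at most $s-1$. Its constant term is $1$ if $l=|u|$ and $0$ otherwise.
Hence $\E_{\bc\in[q]^d}\int\phi_{\bc}=\psi(1/q)$ for a polynomial $\psi$ of degree at most
$s-1$ with $\psi(0)=\mu(f)$. Lagrange interpolation at $1,\frac12,\dots,\frac1s$ gives
\[
\psi(0)=\sum_{q=1}^s\psi(1/q)\prod_{q'\in[s]\setminus\{q\}}\frac q{q-q'}
=\sum_{q=1}^sa_q\,\psi(1/q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Fix $S\subseteq[l]$ and $a\in[0,1]$. Starting from $\bz$, overwrite each block $B_i$ with
$i\in S$ by the entries of $\bz'$, independently with probability $a$. Let $\psi(a)$ be
the expected value of $G$ at the resulting point. Each summand of $G$ involves at most
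$s$ blocks, so $\psi$ is a polynomial of degree at most $s$. Also $|\psi|\le1$ on $[0,1]$.
Markov's inequality for polynomials gives $|\psi'(0)|\le2s^2$. On the other hand,
\[
\psi'(0)=\sum_{i\in S}\big(G(\bz[B_i\leftarrow\bz'])-G(\bz)\big).
\]
Apply this once to the set of positive terms and once to the set of negative terms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
All the operators act diagonally on characters. Let $S_j=k_1+\dots+k_j\in\Z_q$, with
$S_0=0$. Then
\[
E_j\chi_{\bk}=\ind\{k_j=0\}\chi_{\bk},\qquad
P_j\chi_{\bk}=\ind\{S_j=0\}\chi_{\bk},\qquad
X\chi_{\bk}=\nu(\bk)\chi_{\bk},
\]
where $\nu(\bk)=\#\{j:S_{j-1}=0,\ S_j\ne0\}$ counts the departures of the walk $(S_j)$
from zero. Thus the operator in the lemma multiplies $\chi_{\bk}$ by
\[
\ind\{S_m=0\}\prod_{i=1}^t\big(1-\nu(\bk)/i\big).
\]
This multiplier equals $1$ for $\bk=\zero$. Suppose that $1\le|\supp\,\bk|\le s$ and
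$S_m=0$. The walk leaves zero at least once, and it returns to zero as often as it leaves.
Departures and returns occur at distinct indices of $\supp\,\bk$. Hence
$1\le\nu(\bk)\le t$, and the multiplier vanishes. The operator therefore maps $G$ to the
constant $\widehat G(\zero)=\mu(G)$.

Each $P_{j-1}(I-E_j)$ is a linear combination of at most $q^2$ translations, and $P_m$ is
a combination of at most $q$. Expanding the product gives the stated count.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:finite}}

We use the following consequence of hypercontractivity \cite[Chapter~10]{OD14}. If
$\Delta$ is a real function of order $s$ of independent uniform elements of a finite set
$\Omega$, then
\begin{equation}\label{eq:hyper}
\E\Delta^4\le(9|\Omega|)^s\,(\E\Delta^2)^2.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
For every outcome of the random choices, $G$ and $G_0$ have order $s$ and are bounded
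by~$1$.

\smallskip
\noindent\textbf{Cost.}
Averaging Lemma~\ref{lem:sens} over the $R$ pairs gives
\begin{equation}\label{eq:omega}
\sum_{B}\omega(B)\le4s^2\qquad\text{for every family of disjoint blocks }B.
\end{equation}
So on each level of the dyadic tree, at most $4s^2D$ blocks have $\omega(B)>1/D$. The
search therefore visits $O_s(D\log M)$ blocks, at a cost of $2R$ values each. This is
$O_s(D\log^2D)$ in total. Moreover $|J|\le4s^2D$, so the last two lines of the algorithm
use $O_s(D^t)$ values.

\smallskip
\noindent\textbf{Hashing.}
Call $\bk\in\Z_q^d$ \emph{cancelled} if its entries sum to zero within every bucket of $b$.
Then
\[
\mu(G)-\mu(F)=\sum_{\bk\ne\zero\text{ cancelled}}\widehat F(\bk)\chi_{\bk}(\by).
\]
This has mean zero over $\by$. If $\bk\ne\zero$ is cancelled, then the first element of its
support shares a bucket with another element of the support. For $|\supp\,\bk|\le s$, this
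has probability at most $s/M$. By Parseval's identity,
\begin{equation}\label{eq:hash}
\E[(\mu(G)-\mu(F))^2]\le s/M\le sD^{-t-1}.
\end{equation}

\smallskip
\noindent\textbf{The Search.}
Fix $G$, and let $\Delta_B(\bz,\bz'):=G(\bz[B\leftarrow\bz'])-G(\bz)$. Then
\begin{equation}\label{eq:influence}
\|\Delta_B\|_2^2=2\sum_{\bk:\ \supp\,\bk\cap B\ne\emptyset}|\widehat G(\bk)|^2,
\end{equation}
which is subadditive in $B$. The function $\Delta_B$ has order $s$ in the variables
$(z_j,z_j')\in\Z_q^2$. By \eqref{eq:hyper} and the Paley--Zygmund inequality,
\[
\Pr\big[|\Delta_B|\ge\tfrac12\|\Delta_B\|_2\big]\ge\eta:=\tfrac9{16}(9s^2)^{-s}.
\]
By the Chernoff bound, at least $\eta R/2$ of the sampled pairs satisfy this event, except
with probability $e^{-\eta R/8}$. There are fewer than $2M$ dyadic blocks. So for $C_s$ large
enough, with probability at least $1-1/M$ we have
\begin{equation}\label{eq:good}
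\|\Delta_B\|_2\le(4/\eta)\,\omega(B)\qquad\text{for all dyadic blocks }B.
\end{equation}
The set $[M]\setminus J$ is the disjoint union of the blocks $B\in\mathcal P$ with
$\omega(B)\le1/D$. On the event \eqref{eq:good}, the bounds \eqref{eq:influence} and
\eqref{eq:omega} give
\[
\|\Delta_{[M]\setminus J}\|_2^2
\le\frac{16}{\eta^2}\sum_{B\in\mathcal P:\ \omega(B)\le1/D}\omega(B)^2
\le\frac{64s^2}{\eta^2D}.
\]
Outside this event, the left-hand side is at most $4$. Since $\bw$ is drawn after $J$, we have
$\E_{\bw}\|G-G_0\|_2^2=\|\Delta_{[M]\setminus J}\|_2^2$. Hence
\begin{equation}\label{eq:residual}
\E\|G-G_0\|_2^2=O_s(1/D).
\end{equation}

\smallskip
\noindent\textbf{The Output.}
Given $G$ and $G_0$, the output has mean $\mu(G)$ and variance at most
$D^{-t}\|G-G_0\|_2^2$. It is therefore unbiased for $\mu(F)$, and \eqref{eq:hash} and
\eqref{eq:residual} bound its variance by $O_s(D^{-t-1})$.
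\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}(i)}

\begin{proof}
Constants in this proof depend on $s$ and $r$.

Given a budget $m\ge1$, choose $D=\max\{2,\lceil m^{1/t}\rceil\}$ if $t\ge2$, and
$D=\max\{2,\lceil m/\log^2(2m)\rceil\}$ if $t=1$. By Proposition~\ref{prop:finite}, $\FM$ then
uses $O(m)$ values and has variance $O(m^{-\gamma}\Lambda(m))$, where
\[
\gamma:=1+\frac1t,\qquad
\Lambda(m):=\begin{cases}\log^4(2m),&t=1,\\1,&t\ge2.\end{cases}
\]
We let $D_\ell$ correspond in this way to a budget $m_\ell$, to be chosen below.

Fix $\bU_K$. The function $F_{q,K}$ is a linear combination of $O(1)$ functions of the form
$\bc\mapsto f(\theta_{c_1},\dots,\theta_{c_d})$. So it has order $s$, and each of its values
costs $O(1)$ values of $f$. It is bounded by $1$ because of \eqref{eq:local}. Thus
Proposition~\ref{prop:finite} applies, and the conditional mean of $Z_{q,K}$ is
$\E_{\bc\in[q]^d}\lambda_K(\phi_{\bc})$. For every continuous $\phi$, telescoping gives
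\[
\E\sum_{\ell=0}^L2^{-s\ell}\sum_{K\in\mathcal D_\ell}\lambda_K(\phi)=\int_{[0,1]^s}\phi.
\]
Together with Lemma~\ref{lem:color}, this shows that $\hat\mu$ is unbiased.

The variables $Z_{q,K}$ are independent. On level $\ell$, each has variance
$O(2^{-2r\ell}m_\ell^{-\gamma}\Lambda(m_\ell))$. On level $L$, the randomness of $\bU_K$ adds
$O(2^{-2rL})$. The number of evaluations is therefore $O(\sum_{\ell}2^{s\ell}m_\ell)$, and
\begin{equation}\label{eq:mlvar}
\Var(\hat\mu)=O\bigg(2^{-(s+2r)L}
+\sum_{\ell=0}^L2^{-(s+2r)\ell}\,m_\ell^{-\gamma}\Lambda(m_\ell)\bigg).
\end{equation}
In each case below, we take the largest $L\ge1$ for which the cost bound is at most $n$. If
there is no such $L$, then $n=O(1)$, and we return the value of $f$ at one uniform point.

\smallskip
\noindent\textbf{Case $r<s/(2t)$.}
Here $s+2r<s\gamma$. Choose $\kappa$ with $(s+2r)/\gamma<\kappa<s$, and put
$m_\ell=2^{\kappa(L-\ell)}$. The cost is $O(2^{sL})$, so $2^{sL}=\Theta(n)$. With $j=L-\ell$,
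\eqref{eq:mlvar} becomes
\[
O\Big(2^{-(s+2r)L}\sum_{j\ge0}2^{-(\kappa\gamma-s-2r)j}(j+1)^4\Big)=O(n^{-1-2r/s}).
\]

\noindent\textbf{Case $r>s/(2t)$.}
Choose $\kappa$ with $s<\kappa<(s+2r)/\gamma$, and put $m_\ell=\lceil2^{sL-\kappa\ell}\rceil$.
The cost is again $O(2^{sL})$, and \eqref{eq:mlvar} becomes
\[
O\Big(2^{-s\gamma L}\Lambda(n)\sum_{\ell\ge0}2^{-(s+2r-\kappa\gamma)\ell}\Big)
=O(n^{-\gamma}\Lambda(n)).
\]
For $s\ge4$, we have $\Lambda=1$.

\smallskip
\noindent\textbf{Case $r=s/(2t)$.}
Put $m_\ell=2^{s(L-\ell)}$. The cost is $O(L2^{sL})$, so $2^{sL}=\Theta(n/\log n)$. Then
\eqref{eq:mlvar} is $O(L\,2^{-s\gamma L}\Lambda(n))=O(n^{-\gamma}\log^7n)$, since $\gamma\le2$.

\smallskip
In the last two cases $\gamma=2\alpha$, so taking square roots completes the proof.
\end{proof}

\subsection{Proofs of results in Section~\ref{sec:lattice}}\label{app:lattice}

Let $p=2s/(s+1)$. Then $4/3\le p<2$ and $s(2-p)=p$. We use two classical results.

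\smallskip
\noindent\textbf{The Bohnenblust--Hille Inequality} \cite{BH31}\textbf{.}
For a complex polynomial $\Psi$ of degree at most $s$ in any number of variables, the $\ell_p$
norm of the coefficients is at most $O_s(1)$ times the supremum of $|\Psi|$ on the unit polydisc.
The usual statement is for homogeneous polynomials, and one extra variable reduces the general
case to it.

\smallskip
\noindent\textbf{Paley's Inequality} \cite[Chapter~XII, \S5]{Zyg59}\textbf{.}
Let $\varphi_1,\varphi_2,\dots$ be orthonormal functions on a unit cube with $|\varphi_i|\le1$,
and let $1<p\le2$. Then
\[
\sum_{i\ge1}i^{p-2}|\langle h,\varphi_i\rangle|^p\le O_p(1)\,\|h\|_{L^p}^p.
\]

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
We first show that every real trigonometric polynomial $h$ of order $s$ satisfies
\begin{equation}\label{eq:weighted}
\sum_{\bk\ne\zero}\frac{|\widehat h(\bk)|^p}{\|\bk\|_\infty^p}\le O_s(\|h\|_\infty^p).
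\end{equation}
Fix $\bx$, and consider the polynomial
\[
\Psi(\bz):=\sum_{|u|\le s}h_u(\bx)\prod_{j\in u}z_j
=\Big(\prod_{j=1}^d\big(z_jI+(1-z_j)E_j\big)h\Big)(\bx).
\]
For $\bz\in[0,1]^d$, each factor is an averaging operator, so $|\Psi(\bz)|\le\|h\|_\infty$.

Any point of the unit polydisc can be written as $\bv_1-\bv_2+i\bv_3-i\bv_4$ with
$\bv_l\in[0,1]^d$. The polynomial $(b_1,\dots,b_4)\mapsto\Psi(\sum_lb_l\bv_l)$ has degree at most
$s$ and is bounded by $\|h\|_\infty$ on $[0,\frac14]^4$. Such polynomials form a
finite-dimensional space that depends only on $s$. By equivalence of norms, the value at
$(1,-1,i,-i)$ is $O_s(\|h\|_\infty)$. Hence $|\Psi|\le O_s(\|h\|_\infty)$ on the polydisc.

The Bohnenblust--Hille inequality now gives $\sum_u|h_u(\bx)|^p\le O_s(\|h\|_\infty^p)$.
Integrating over $\bx$ yields
\begin{equation}\label{eq:anova}
\sum_u\|h_u\|_{L^p}^p\le O_s(\|h\|_\infty^p).
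\end{equation}
For $1\le|u|\le s$, list the frequencies with support $u$ in nondecreasing order of
$\|\bk\|_\infty$. The position $i$ of $\bk$ in this list is at most $(2\|\bk\|_\infty)^s$, so
$i^{p-2}\ge(2\|\bk\|_\infty)^{-p}$. These frequencies satisfy
$\widehat h(\bk)=\widehat{h_u}(\bk)$. Paley's inequality gives
\[
\sum_{\bk:\ \supp\,\bk=u}\frac{|\widehat h(\bk)|^p}{\|\bk\|_\infty^p}\le O_s(\|h_u\|_{L^p}^p).
\]
Summing over $u$ and using \eqref{eq:anova} proves \eqref{eq:weighted}.

Now let $\bv\in\{-1,1\}^d$. The derivative $\partial_{\bv}h$ has order $s$ and is bounded by
$\Lip(h)$. Its Fourier coefficients are $2\pi i\langle\bk,\bv\rangle\widehat h(\bk)$. Apply
\eqref{eq:weighted} to it, and average over uniform $\bv$. By Jensen's inequality,
$\E|\langle\bk,\bv\rangle|^p\ge\|\bk\|_\infty^p$. This proves the lemma for trigonometric
polynomials.

For general $h$, convolve with a product of Fej\'er kernels. This preserves the order and does not
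increase the Lipschitz constant. Fatou's lemma finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Fix a decomposition $f=g+h$ with $h\in\F_s$ and $\Lip(h)<\infty$. Since $n$ is prime, the vectors
$i\bz+\by \bmod n$ are uniform and pairwise independent. The points of $A$ are therefore uniform
and pairwise independent, and
\begin{equation}\label{eq:gpart}
\E[\err(A,g)^2]=\sigma(g)^2/n.
\end{equation}

Let $H=h\circ\tau$. It is periodic and of order $s$, with $\mu(H)=\mu(h)$ and
$\Lip(H)\le2\Lip(h)$. Replacing every $\bU_i$ by $\bU_0$ changes $\err(A,h)$ by at most
$2\Lip(h)/n$. Put $\bw=(\by+\bU_0)/n$, which is uniform on $[0,1)^d$ and independent of $\bz$. After
the replacement, the error is
\[
\frac1n\sum_{i=0}^{n-1}H\Big(\frac{i\bz}n+\bw\Big)-\mu(H)
=\sum_{\bk\ne\zero:\ n\mid\langle\bk,\bz\rangle}\widehat H(\bk)e_{\bk}(\bw),
\]
where the series converges in $L^2(d\bw)$. The terms with $\bk\in n\Z^d$ add up to the error of the
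full grid $\bw+n^{-1}\{0,\dots,n-1\}^d$, which is at most $2\Lip(h)/n$ in absolute value. Let $Y$ be
the sum of the other terms. Then
\begin{equation}\label{eq:hpart}
|\err(A,h)|\le|Y|+4\Lip(h)/n.
\end{equation}

Each $\bk\notin n\Z^d$ appears in $Y$ with probability $1/n$. Fix $\lambda>0$. Use a union bound for
the coefficients larger than $\lambda$. For the others, use Parseval's identity in $\bw$ and
Chebyshev's inequality. This gives
\begin{align}
\Pr[|Y|>\lambda]
&\le\frac1n\#\{\bk\ne\zero:|\widehat H(\bk)|>\lambda\}
+\frac1{n\lambda^2}\sum_{\bk\ne\zero:\ |\widehat H(\bk)|\le\lambda}|\widehat H(\bk)|^2\nonumber\\
&\le\frac1{n\lambda^p}\sum_{\bk\ne\zero}|\widehat H(\bk)|^p
\le O_s\Big(\frac{\Lip(h)^p}{n\lambda^p}\Big),\label{eq:weak}
\end{align}
where the last step is Lemma~\ref{lem:fourier}.

Put $\mathcal E=\sigma(g)n^{-1/2}+\Lip(h)n^{-1/p}$, and note that $1/p=1/2+1/(2s)$. By
\eqref{eq:gpart}, \eqref{eq:hpart} and \eqref{eq:weak}, for all $a\ge1$,
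\[
\Pr\big[|\err(A,f)|>6a\,\mathcal E\big]\le a^{-2}+O_s(a^{-p})\le O_s(a^{-4/3}).
\]
Integrating over $a$ gives $\E|\err(A,f)|=O_s(\mathcal E)$.

The median of three copies has error above $6a\mathcal E$ only if two of the copies do. This has
probability $O_s(a^{-8/3})$. Since $\int_1^\infty a\cdot a^{-8/3}\,da<\infty$, the median has RMSE
$O_s(\mathcal E)$. Finally, take the infimum over decompositions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:separate}]
Let $F=f\circ\tau$ and $0<\delta\le1$. Let $S_j$ be the operator that averages over a uniform shift of
coordinate $j$ in $[-\delta,\delta]$, and put $H=S_1\cdots S_dF$. The function $H$ is periodic, even in
each variable, and of order $s$. Hence $H=h\circ\tau$, where $h(\bx):=H(\bx/2)$ lies in $\F_s$.

Let $\bz$ be uniform in $\bx+[-\delta,\delta]^d$, and let $\bx_\pm=\bx\pm\delta(1,\dots,1)$. Then
\[
\partial_jH(\bx)=\frac1{2\delta}\,
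\E\big[F(\bz[\{j\}\leftarrow\bx_+])-F(\bz[\{j\}\leftarrow\bx_-])\big].
\]
Two applications of Lemma~\ref{lem:sens} give $\sum_j|\partial_jH|\le4s^2/\delta$. So
$\Lip(h)\le2s^2/\delta$.

Next, $S_j$ multiplies $\widehat F(\bk)$ by a number $m_j(\bk)\in[-1,1]$, which equals $1$ if $k_j=0$.
For $|\supp\,\bk|\le s$, it follows that $(1-\prod_jm_j(\bk))^2\le s\sum_j(1-m_j(\bk))^2$. Pointwise, we
have $|F-S_jF|\le2\delta$, and Lemma~\ref{lem:sens} gives $\sum_j|F-S_jF|\le4s^2$. Therefore
\[
\sigma(f-h)^2\le\|F-H\|_{L^2}^2\le s\sum_j\|F-S_jF\|_{L^2}^2\le8s^3\delta.
\]
Apply Theorem~\ref{thm:lattice} with $\delta=n^{-1/(3s)}$.
\end{proof}

\subsection{Proofs of results in Section~\ref{sec:lower}}\label{app:lower}

\noindent\textbf{Conventions.}
Algorithms are assumed to be measurable. On inputs outside $\B_{s,r}$, we extend them arbitrarily,
still using at most $n$ values.

Integrands may ignore some of the variables. So in the Gaussian constructions below, we may replace
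$d$ by the smallest integer with $N:=\binom dt\ge2n$. Then
\begin{equation}\label{eq:mind}
2n\le N\le2(t+1)n,\qquad d^t\le t^tN=O_s(n).
\end{equation}
The symbols $\xi$ denote independent complex random variables whose real and imaginary parts are
independent standard normals. For every complex number $a$, the variable $\mathrm{Re}(\xi a)$ is
centered normal with variance $|a|^2$.

\subsubsection{Rank and Random Polynomials}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Let $\bv_i=(e_{\ind_T}(\bx_i))_{T\in\mathcal G}$ and $W=\sum_{i=1}^nw_i\bv_i\bv_i^*$. The $(T,T')$ entry
of $W-I$ is $\varepsilon(\ind_T-\ind_{T'})$. The matrix $W$ is Hermitian of rank at most $n$, so $W-I$ has
the eigenvalue $-1$ with multiplicity at least $|\mathcal G|-n$. This bounds its squared Frobenius norm
from below.
\end{proof}

The next lemma is a form of the Kahane--Salem--Zygmund inequality \cite{Kah85}.

\begin{lemma}\label{lem:ksz}
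Let $g$ be a real centered Gaussian trigonometric polynomial that depends on $m$ variables. Suppose that
its frequencies satisfy $\|\bk\|_1\le s$, and that $\E g(\bx)^2\le v^2$ for all $\bx$. Then
$\E\|g\|_{C^r}\le O_{s,r}(v\sqrt{m+1})$.
\end{lemma}

\begin{proof}
Along a line with direction $\|\bv\|_\infty\le1$, the function $g$ is an exponential sum with angular
frequencies at most $2\pi s$ in absolute value. Bernstein's inequality gives
$\|\partial_{\bv}g\|_\infty\le2\pi s\|g\|_\infty$. The same applies to the derivatives of $g$, so
$\|g\|_{C^r}\le(2\pi s)^{\rho+1}\|g\|_\infty$.

The derivative bound also shows that $\|g\|_\infty$ is at most twice the maximum of $|g|$ on a grid with
$\lceil4\pi s\rceil^m$ points. The expected maximum of that many normal variables, in absolute value, is
$O_s(v\sqrt{m+1})$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}(ii)}

\begin{proof}
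The bound $\Omega_{s,r}(n^{-1/2-r/s})$ is Bakhvalov's \cite{Bak59}, applied to functions of the first
$s$ variables. We recall the argument. Place between $2n$ and $O_s(n)$ congruent smooth bumps, of height
$\Theta_{s,r}(n^{-r/s})$, in the cells of a grid on $[0,1]^s$, and give them independent random signs. The
algorithm leaves at least $n$ signs unseen. Each bump has integral $\Theta_{s,r}(n^{-1-r/s})$, so
Khintchine's inequality gives the bound.

It remains to prove the bound $\Omega_{s,r}(n^{-1/2-1/(2t)})$. Assume \eqref{eq:mind}, and let
\[
g(\bx):=\sum_{|T|=|T'|=t}\mathrm{Re}\big(\xi_{T,T'}\,e_{\ind_T-\ind_{T'}}(\bx)\big).
\]
This function has order $2t\le s$, and $\E g(\bx)^2=N^2$. By Lemma~\ref{lem:ksz}, there is
$\Gamma=O_{s,r}(N\sqrt d)$ such that $g/\Gamma\in\B_{s,r}$ with probability at least $0.9$.

For fixed nodes and real weights, Lemma~\ref{lem:rank} gives
\[
\E\Big[\Big(\sum_{i=1}^nw_ig(\bx_i)-\mu(g)\Big)^2\Big]
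=\sum_{|T|=|T'|=t}|\varepsilon(\ind_T-\ind_{T'})|^2\ge N-n\ge n.
\]
Gaussian conditional expectations are linear. So, given the values of $g$ at any $n$ fixed nodes, $\mu(g)$
is normal with variance at least $n$.

Fix the internal randomness of the algorithm, and run it on $g/\Gamma$. Each node is a function of the
earlier values. By induction on the number of queries, the conditional law of $g$ given the transcript is
the same as if the nodes had been fixed in advance (see \cite[Chapter~6]{TWW88}). A normal variable lies at
least half a standard deviation from any given number with probability more than $0.6$. Hence the error is
at least $\sqrt n/(2\Gamma)$ with probability more than $0.6$.

With probability at least $1/2$, this happens and $g/\Gamma\in\B_{s,r}$. Averaging over the internal
randomness, we find $f\in\B_{s,r}$ with
\[
\E|\hat\mu-\mu(f)|\ge\frac{\sqrt n}{4\Gamma}=\Omega_{s,r}\big(n^{-1/2-1/(2t)}\big).\qedhere
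\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:linear}}

\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
Put $\delta=d^{-1/2}$ and $N=\binom dt$. Since $\zero\in\mathcal K(V)$ for every $V$, we may assume that
$|\varepsilon(\zero)|^2\le1/4$. Below, $S$, $S'$ and $u$ range over the nonempty subsets of $[d]$ of size at
most $2t$. Define
\[
Y(S):=\sum_{\bk\in\{-1,0,1\}^d:\ \supp\,\bk=S}|\varepsilon(\bk)|^2.
\]

\noindent\textbf{Truncation.}
Choose numbers $0\le y(S)\le Y(S)$ that maximize
\[
\zeta:=\sum_Sy(S)\delta^{|S|}
\qquad\text{subject to}\qquad
\sum_{S\supseteq u}y(S)\delta^{|S|-|u|}\le1\quad\text{for all }u.
\]
A maximizer exists by compactness. Call $u$ \emph{tight} if its constraint holds with equality. If $S$
contains no tight set, then $y(S)=Y(S)$, since otherwise $y(S)$ could be increased. Moreover,
\begin{equation}\label{eq:tight}
\sum_{u\text{ tight}}\delta^{|u|}
=\sum_{u\text{ tight}}\ \sum_{S\supseteq u}y(S)\delta^{|S|}\le4^t\zeta.
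\end{equation}

\noindent\textbf{A Lower Bound on $\zeta$.}
Let $\mathcal G$ be the family of $t$-element sets $T$ with $|T\cap u|<|u|/2$ for every tight $u$. A uniform
$t$-element set contains a given set $u'$ with probability at most $(t/d)^{|u'|}$. So it contains at least
half of a given $u$ with probability at most
\[
2^{|u|}(t/d)^{|u|/2}\le(4t)^t\delta^{|u|}.
\]
By \eqref{eq:tight} and a union bound,
\begin{equation}\label{eq:family}
|\mathcal G|\ge\big(1-(16t)^t\zeta\big)N.
\end{equation}

Let $T\ne T'$ belong to $\mathcal G$. Each contains less than half of any tight set, so $T\triangle T'$
contains no tight set. Hence $Y(T\triangle T')=y(T\triangle T')$. A vector $\bk$ with support $S$ equals
$\ind_T-\ind_{T'}$ for at most $d^{t-|S|/2}=d^t\delta^{|S|}$ ordered pairs, because the pair is determined by
$\bk$ and $T\cap T'$. Lemma~\ref{lem:rank} now gives
\[
|\mathcal G|-n\le|\mathcal G|\,|\varepsilon(\zero)|^2+d^t\sum_Sy(S)\delta^{|S|}
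\le\frac{|\mathcal G|}4+t^tN\zeta.
\]
Using \eqref{eq:family} and $n\le N/2$, we obtain $\frac34(1-(16t)^t\zeta)\le\frac12+t^t\zeta$. Therefore
\begin{equation}\label{eq:zeta}
\zeta\ge\frac1{4(16t)^t}.
\end{equation}

\noindent\textbf{The Second Moment.}
Let $Z=\sum_{S\subseteq V}y(S)$, which is at most the sum in the lemma. Then $\E Z=\zeta$. Group the pairs
$(S,S')$ by their intersection. The constraints give
\[
\E Z^2\le\zeta^2+\sum_Sy(S)\delta^{|S|}\sum_{u\subseteq S}\ \sum_{S'\supseteq u}y(S')\delta^{|S'|-|u|}
\le\zeta^2+4^t\zeta.
\]
By the Paley--Zygmund inequality, $\Pr[Z\ge\zeta/2]\ge\zeta/(4(\zeta+4^t))$. This is increasing in $\zeta$, so
\eqref{eq:zeta} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Assume \eqref{eq:mind}. Independently of the rule, draw $V$ as in Lemma~\ref{lem:restrict}, and put
\[
g(\bx):=\sum_{\bk\in\mathcal K(V)}\mathrm{Re}\big(\xi_{\bk}e_{\bk}(\bx)\big).
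\]
Given $V$ and the realization of the rule, $Q(g)-\mu(g)$ is centered normal with variance
$\sum_{\bk\in\mathcal K(V)}|\varepsilon(\bk)|^2$. By Lemma~\ref{lem:restrict},
\[
\Pr\big[|Q(g)-\mu(g)|\ge\sqrt{c_t}/2\big]\ge c_t/2.
\]

Given $V$, the function $g$ has order $s$ and depends on $|V|$ variables. Its pointwise variance is
$|\mathcal K(V)|\le(2|V|+1)^{2t}$. The size $|V|$ is binomial with mean $\sqrt d\ge1$. So Lemma~\ref{lem:ksz}
gives
\[
\E\|g\|_{C^r}\le O_{s,r}\big(\E(|V|+1)^{t+1/2}\big)
=O_{s,r}\big(d^{t/2+1/4}\big)=O_{s,r}\big(n^{1/2+1/(4t)}\big).
\]
Let $\Gamma=4c_t^{-1}\,\E\|g\|_{C^r}$. Then $\Pr[\|g\|_{C^r}>\Gamma]\le c_t/4$. With probability at least
$c_t/4$, the function $g/\Gamma$ therefore lies in $\B_{s,r}$ and has error at least $\sqrt{c_t}/(2\Gamma)$. By
Fubini's theorem, some fixed $f\in\B_{s,r}$ has mean absolute error at least $c_t^{3/2}/(8\Gamma)$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:easy}}

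\begin{proof}
(a) Run the algorithm on the zero function. Since $d>2^n$, there are coordinates $j\ne j'$ that lie in the same
one of the intervals $[0,\frac12)$ and $[\frac12,1]$ at every node. Let $\psi\ge0$ be a nonzero smooth bump
supported in $(0,\frac12)$, scaled so that $f(\bx)=\psi(x_j)\psi(1-x_{j'})$ lies in $\B_{s,r}$. Both $f$ and $-f$
vanish at all nodes. The algorithm returns the same value for both, so one of the errors is at least
$\mu(f)=\Omega_r(1)$.

(b) Apply Lemma~\ref{lem:rank} to the family of singletons $\{1\},\dots,\{2n\}$, and take expectations. Some
$\bk=\ind_{\{j\}}-\ind_{\{j'\}}$ then has $\E|\varepsilon(\bk)|^2\ge1/(4n)$. So the real or the imaginary part of
$e_{\bk}$ has mean squared error at least $1/(8n)$. Both parts have order $2$ and norm $O_r(1)$.

(c) Fix an $n$-element set of sample indices. The errors for the $d$ functions $x_j$ are independent. Each has
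variance $1/(12n)$ and fourth moment at most three times the squared variance. By the Paley--Zygmund inequality,
each is at least $(48n)^{-1/2}$ in absolute value with probability at least $3/16$. By the Chernoff bound, this
holds for at least $3d/32$ indices $j$, except with probability $e^{-3d/128}$.

There are at most $N_0^n$ index sets. For $C$ large enough, the conclusion therefore holds for all of them at
once with probability at least $1/2$. Averaging over $j$ proves the claim.
\end{proof}

\end{document}
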